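\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\renewcommand{\phi}{\varphi}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}

\title{Confidence Sets for a Diffusion Source\\ by Counting Infection Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of locating the source of a diffusion on a regular tree of degree at least three. Khim and Loh proved that two estimators built from subtree sizes give confidence sets whose size does not grow with the infection. We give short, elementary proofs of both of their theorems, with sharper bounds that hold for every number of infected nodes. Both proofs rest on one count of infection histories, which gives the joint law of the subtree sizes along a path as an explicit product. No limit theorem is needed.
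\end{abstract}

\section{Introduction}

When a rumor or a disease spreads through a network, an observer can often see who has been reached, but not in what order. Shah and Zaman~\cite{shah} studied how to recover the source from such a snapshot, and identified the maximum likelihood estimator on regular trees. Since a single guess is wrong with substantial probability, Bubeck et al.~\cite{bubeck} proposed returning a confidence set, and showed that sets of bounded size suffice in uniform and preferential attachment trees.

Khim and Loh~\cite{khim} proved the corresponding result for diffusions on regular trees, in two theorems. Both proofs pass to the limit of P\'olya urns. The first then estimates the marginals of a Dirichlet vector using Stirling's formula. The second shows that a nested family of limiting beta variables is independent, and continues with a stochastic domination, a lower tail estimate for an infinite product, and a Chernoff bound. Addario-Berry et al.~\cite{addario} later found the optimal size of a confidence set, up to a constant in the exponent, also by way of nested urns and their Dirichlet limits. In related work, Coll Josifov et al.~\cite{coll} and B\"aumler et al.~\cite{baumler} removed a logarithmic factor from the uniform attachment analogue of the first theorem. The distance from the root to the most central vertex was studied by Moon~\cite{moon} for recursive trees, where counting arguments give a factorial tail, by Durant and Wagner~\cite{durant} for increasing trees, and by Matsuta and Uyematsu~\cite{matsuta} for regular trees.

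Our contribution is a proof of both theorems of Khim and Loh that works directly with the finite tree. We count the histories that produce given subtree sizes along a path. The second theorem follows from this count and Markov's inequality in a few lines. The first needs, in addition, only a one-step recursion for a second moment. The argument is self-contained, and citations serve only to give credit.

Section~\ref{SecBackground} describes the model and the estimators, and Section~\ref{SecMain} states the results. The theorems are proved in Section~\ref{SecProofs}, and Section~\ref{SecDiscussion} closes with two questions. The proofs of the two lemmas and of the corollaries appear in the appendices.

\section{Background and Estimators}
\label{SecBackground}

Let $\GG$ be the infinite $d$-regular tree, where $d \ge 3$, and put
\[
\alpha = \frac{1}{d-2} \in (0,1].
\]
The diffusion $\{T_n\}$ starts from a fixed source, denoted by $1$, and $T_{n+1}$ is obtained by adding a uniformly random uninfected neighbor of $T_n$. A \emph{history} of length $n$ is a possible list of the first $n$ infected vertices, in order. Every subtree with $j$ vertices has $(d-2)j+2$ outside neighbors, so all histories of length $n$ are equally likely.

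For a finite tree $T$ rooted at $u$, let $(T,u)_{v\downarrow}$ be the subtree of descendants of $v$, where a vertex counts as its own descendant. We write $S_v = |(T_n,1)_{v\downarrow}|$, with $S_v = 0$ if $v \notin T_n$, and we write $\ell(v)$ for the distance from $1$ to $v$. The \emph{maximum subtree} and \emph{subtree product} estimators are
\[
\psi_T(u) = \max_{v \ne u} |(T,u)_{v\downarrow}|
\qquad \text{and} \qquad
\phi_T(u) = \prod_{v \ne u} |(T,u)_{v\downarrow}|.
\]
We omit the subscript when $T = T_n$. Let $H_{\psi,K}$ and $H_{\phi,K}$ consist of the $\min(K,n)$ vertices of $T_n$ with the smallest values of $\psi$ and $\phi$. A minimizer of $\phi$ is a \emph{rumor center}, and $B_L$ is the set of vertices of $T_n$ within distance $L$ of a chosen rumor center. These sets can be computed from the unlabeled tree, and ties may be broken in any way.

Each edge contributes one factor to $\phi(u)$, namely the number of vertices on its side away from $u$. Moving the root along a path $u = v_0, v_1, \dots, v_k = v$ changes only the factors of the edges on that path. This gives the familiar identity~\cite{shah}
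\begin{equation}
\label{EqnRatio}
\frac{\phi(u)}{\phi(v)} = \prod_{i=1}^{k} \frac{t_i}{n-t_i},
\qquad t_i = |(T_n,u)_{v_i\downarrow}|.
\end{equation}
The case $k=1$ shows that deleting a rumor center leaves components of size at most $n/2$.

\section{Main Results}
\label{SecMain}

Each theorem below has two parts. The first is the bound that we prove. The second is the bound in the theorem of the same number in~\cite{khim}, where it is stated for the limit superior as $n \to \infty$. All of our statements hold for every $n$ and every $d \ge 3$.

\subsection{Maximum Subtree Analysis}

We begin with the estimator $\psi$. The following theorem is proved in Section~\ref{SecThmPsi}.

\begin{theorem}
\label{ThmPsi}
For every integer $K \ge 2$,
\begin{equation}
\label{EqnPsi}
\prob\{1 \notin H_{\psi,K}\} \le 144\, d\, K^{-1-\alpha}.
\end{equation}
In particular, with $C_1 = 144d$ and $C_2 = 1$, we have for all $\eta \in (0,1)$ that
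\begin{equation}
\label{EqnPsiKL}
\prob\{1 \notin H_{\psi,K}\}
\le C_1 \eta^{1+\frac{1}{d-2}} + C_2 K^{2+\frac{1}{d-2}} (1-\eta)^{K-1+\frac{1}{d-2}}.
\end{equation}
\end{theorem}

Solving~\eqref{EqnPsi} for $K$ gives a confidence set whose size does not depend on $n$, and recovers Corollary~1 of~\cite{khim}.

\begin{cor}
For $\epsilon \in (0,1)$, we have $\prob\{1 \notin H_{\psi,K}\} \le \epsilon$ whenever $K \ge (144d/\epsilon)^{\frac{d-2}{d-1}}$, and hence whenever $K \ge 144d/\epsilon$.
\end{cor}

\subsection{Subtree Product Analysis}

For the estimator $\phi$, we bound the probability that a given vertex of $\GG$ looks at least as central as the source. We set $\phi(v) = \infty$ when $v \notin T_n$.\footnote{This convention has no effect as $n \to \infty$. An uninfected neighbor of $T_j$ is chosen next with probability $1/((d-2)j+2)$, which is not summable in $j$, so every vertex is almost surely infected eventually.} The following theorem is proved in Section~\ref{SecThmPhi}.

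\begin{theorem}
\label{ThmPhi}
Let $v$ be a vertex of $\GG$ with $\ell = \ell(v) \ge 1$. Then
\begin{equation}
\label{EqnPhi}
\prob\{\phi(v) \le \phi(1)\}
\le \expect \sqrt{\frac{\phi(1)}{\phi(v)}}
\le \frac{2(\pi\alpha)^{\ell}}{\ell!}.
\end{equation}
In particular, for $\ell > 1$,
\begin{equation}
\label{EqnPhiKL}
\prob\{\phi(v) \le \phi(1)\}
\le 7 \exp\left(-\frac{\ell}{2} \log \min\left\{\frac{\ell(d-2)}{4e\log \ell}, \frac{\ell}{2}\right\}\right).
\end{equation}
\end{theorem}

A union bound turns this into a confidence set. The next statement contains Corollary~2 of~\cite{khim}, and is proved in Appendix~\ref{AppBall}.

\begin{cor}
\label{CorBall}
For every integer $L \ge 2$, the probability $\prob\{1 \notin B_L\}$ is at most each of
\[
\frac{3(2\pi)^L}{L!}
\qquad \text{and} \qquad
7 \exp\left(-\frac{L}{2} \log \min\left\{\frac{L(d-2)}{4ed^2\log L}, \frac{L}{2d^2}\right\}\right).
\]
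For sufficiently small $\epsilon$, it is at most $\epsilon$ whenever $L \ge 2\log(7/\epsilon)/\log\log(7/\epsilon)$.
\end{cor}

The moment bound in~\eqref{EqnPhi} also supplies all of the probability needed for the later, stronger result of Addario-Berry et al.~\cite[Theorem~1.4]{addario}. We include the deduction in Appendix~\ref{AppOptimal}, although nothing else depends on it.

\begin{cor}
\label{CorOptimal}
There is a constant $C$, depending only on $d$, such that for $\epsilon \in (0,1/2]$ we have $\prob\{1 \notin H_{\phi,K}\} \le \epsilon$ whenever $K \ge \exp\bigl(C\sqrt{\log(1/\epsilon)}\bigr)$.
\end{cor}

\section{Proofs of Theorems}
\label{SecProofs}

Both proofs use the following lemma, which is obtained in Appendix~\ref{AppPath} by counting histories.

\begin{lem}
\label{LemPath}
Let $1 = v_0, v_1, \dots, v_\ell$ be a path in $\GG$ with $\ell \ge 1$. For integers $n > s_1 > \dots > s_\ell \ge 1$,
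\[
\prob\{S_{v_1} = s_1, \dots, S_{v_\ell} = s_\ell\}
\le 2 \left(1 - \frac{s_1}{n}\right)^{\alpha} \prod_{i=1}^{\ell} \frac{\alpha}{s_i}.
\]
\end{lem}

\subsection{Proof of Theorem~\ref{ThmPsi}}
\label{SecThmPsi}

Call a vertex $v \ne 1$ of $T_n$ a \emph{rival} if $\psi(v) \le \psi(1)$, and call the $d$ components of $\GG \setminus \{1\}$ \emph{branches}. We will apply Markov's inequality to the number of rivals that are infected late.

Let $w$ be a neighbor of the source, and suppose its branch contains a rival $v$. Then $\psi(1) \ge \psi(v) \ge n - S_v \ge n - S_w$. Every other branch has fewer than $n - S_w$ infected vertices, so $\psi(1) = S_w$. Therefore
\begin{equation}
\label{EqnRival}
n - S_w \le S_v \le S_w,
\end{equation}
a standard comparison (see~\cite{jog} and~\cite[Lemma~2]{coll}). In particular $S_w \ge n/2$, so all rivals lie in one branch.

A branch with $t$ infected vertices has $(d-2)t+1$ candidates for the next infection. The diffusion thus selects a branch with probabilities that depend only on the branch sizes, and then selects a uniform candidate in that branch. We may therefore draw the infection order $w = u_1, u_2, \dots$ within the branch of $w$ in advance, independently of the sequence of selected branches, and hence of $S_w$. Let $Y_j$ be the number of descendants of $u_j$ among $u_1, \dots, u_n$. Then $Y_j \ge S_{u_j}$, and $Y_j$ is independent of $S_w$. The next lemma is proved in Appendix~\ref{AppMoment}.

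\begin{lem}
\label{LemMoment}
For $1 \le j \le n$, we have $\expect[(Y_j/n)^2] \le 6/j^2$.
\end{lem}

By Lemma~\ref{LemPath} with $\ell = 1$, we have $\prob\{n - S_w = a\} \le 4\alpha\, a^{\alpha}/n^{1+\alpha}$ for $1 \le a \le n/2$. Using~\eqref{EqnRival}, conditioning on $Y_j$, and summing over $a \le \min(Y_j, n/2)$, we obtain
\[
\prob\{u_j \text{ is a rival}\}
\le \prob\{n - S_w \le \min(Y_j, n/2)\}
\le 4\alpha\, \expect\bigl[(Y_j/n)^{1+\alpha}\bigr]
\le 24\alpha\, j^{-1-\alpha}.
\]
The last step uses Lemma~\ref{LemMoment} and Jensen's inequality, which applies because $1+\alpha \le 2$.

Let $k = \lfloor K/2 \rfloor \ge K/3$, and let $N$ count the rivals that are not among the first $k$ vertices infected in their own branch. Summing over the $d$ branches and over $j > k$ gives $\expect N \le 24 d\, k^{-\alpha}$. If $1 \notin H_{\psi,K}$, there are at least $K$ rivals, all in one branch, so $N \ge K - k \ge K/2$. Hence
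\[
\prob\{1 \notin H_{\psi,K}\} \le \frac{24 d\, (K/3)^{-\alpha}}{K/2} \le 144\, d\, K^{-1-\alpha},
\]
which is~\eqref{EqnPsi}. If $\eta \ge 1/K$, this is at most the first term of~\eqref{EqnPsiKL}. If $\eta < 1/K$, the second term of~\eqref{EqnPsiKL} is at least $K^2(1-1/K)^K \ge 1$. So~\eqref{EqnPsiKL} holds in both cases. \qed

\subsection{Proof of Theorem~\ref{ThmPhi}}
\label{SecThmPhi}

The first inequality in~\eqref{EqnPhi} is Markov's inequality. (Since $\phi(1)/\phi(v)$ is a likelihood ratio, this is the classical Bhattacharyya bound from hypothesis testing~\cite{kailath}.) Applying~\eqref{EqnRatio} and Lemma~\ref{LemPath} to the path from $1$ to $v$, we obtain
\[
\expect \sqrt{\frac{\phi(1)}{\phi(v)}}
\le 2 \sum_{n > s_1 > \dots > s_\ell \ge 1} \; \prod_{i=1}^{\ell} \frac{\alpha}{s_i} \sqrt{\frac{s_i}{n-s_i}}
\le \frac{2}{\ell!} \left(\sum_{s=1}^{n-1} \frac{\alpha}{\sqrt{s(n-s)}}\right)^{\ell}
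\le \frac{2(\pi\alpha)^\ell}{\ell!}.
\]
The last step holds because $(x(n-x))^{-1/2}$ is convex on $(0,n)$ and has integral $\pi$. This proves~\eqref{EqnPhi}.

The right side of~\eqref{EqnPhiKL} equals $7 \max\{4e\alpha \log(\ell)/\ell,\ 2/\ell\}^{\ell/2}$, which exceeds $1$ when $\ell = 2$. For $\ell \ge 3$, the inequalities $\ell! \ge \ell^{\ell/2}$ and $\pi^2\alpha \le 4e \log \ell$ give $2(\pi\alpha)^\ell/\ell! \le 2(4e\alpha\log(\ell)/\ell)^{\ell/2}$, and~\eqref{EqnPhiKL} follows. \qed

\section{Conclusion and Future Directions}
\label{SecDiscussion}

We have derived both confidence set theorems of Khim and Loh from one count of histories. The count also explains the fast decay in Theorem~\ref{ThmPhi}: subtree sizes decrease along a path, so only one of their $\ell!$ orderings can occur.

We mention two directions for further work. Addario-Berry et al.~\cite[Theorem~1.2]{addario} show that the constant in Corollary~\ref{CorOptimal} can be chosen independently of $d$. Our argument does not give this, and a comparably short proof would be of interest. It would also be useful to have a version of Lemma~\ref{LemPath} for irregular trees, where histories are no longer equally likely. The asymmetric example in~\cite[Section~4]{khim}, which we have not revisited, shows that some hypothesis on the tree will be needed.

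\begin{thebibliography}{99}

\bibitem{addario}
L.~Addario-Berry, C.~Fontaine, R.~Khanfir, L.-R. Langevin, and S.~T\^etu.
Optimal root recovery for uniform attachment trees and $d$-regular growing trees.
arXiv:2411.18614, 2024.

\bibitem{baumler}
J.~B\"aumler, S.~Briend, and J.~Jorritsma.
History estimation in random recursive trees: Pointwise approach via iterated Jordan centralities.
arXiv:2606.24465, 2026.

\bibitem{bubeck}
S.~Bubeck, L.~Devroye, and G.~Lugosi.
Finding Adam in random growing trees.
\emph{Random Structures and Algorithms}, 50(2):158--172, 2017.

\bibitem{coll}
R.~Coll Josifov, L.~Devroye, and G.~Lugosi.
A study of centrality measures in random recursive trees.
arXiv:2603.19493, 2026.

\bibitem{dong}
W.~Dong, W.~Zhang, and C.~W. Tan.
Rooting out the rumor culprit from suspects.
arXiv:1301.6312, 2013.

\bibitem{durant}
K.~Durant and S.~Wagner.
On the centroid of increasing trees.
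arXiv:1802.09334, 2018.

\bibitem{jog}
V.~Jog and P.-L. Loh.
Persistence of centrality in random growing trees.
arXiv:1511.01975, 2015.

\bibitem{kailath}
T.~Kailath.
The divergence and Bhattacharyya distance measures in signal selection.
\emph{IEEE Transactions on Communication Technology}, 15(1):52--60, 1967.

\bibitem{khim}
J.~Khim and P.-L. Loh.
Confidence sets for the source of a diffusion in regular trees.
arXiv:1510.05461, 2015.

\bibitem{matsuta}
T.~Matsuta and T.~Uyematsu.
On the distance between the rumor source and its optimal estimate in a regular tree.
arXiv:1901.03039, 2019.

\bibitem{moon}
J.~W. Moon.
On the centroid of recursive trees.
\emph{Australasian Journal of Combinatorics}, 25:211--219, 2002.

\bibitem{shah}
D.~Shah and T.~Zaman.
Rumors in a network: Who's the culprit?
\emph{IEEE Transactions on Information Theory}, 57(8):5163--5181, 2011.

\end{thebibliography}

\appendix

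\section{Supporting Lemmas for Theorems~\ref{ThmPsi} and~\ref{ThmPhi}}

This appendix proves the two lemmas stated in Section~\ref{SecProofs}.

\subsection{Proof of Lemma~\ref{LemPath}}
\label{AppPath}

We cut $\GG$ along the path, count the histories of each piece, and interleave them. The interleaving step is the one behind the hook length formula for trees and the rumor centrality of~\cite{shah}. For $\ell = 1$, the resulting formula is the classical P\'olya--Eggenberger law, which was used for this model in~\cite{dong}.

Deleting the $\ell$ edges of the path splits $\GG$ into $\ell+1$ pieces, the $i$th of which is rooted at $v_i$. Within a piece, a subtree with $j$ vertices that contains the root has $(d-2)j+b$ outside neighbors, where $b=1$ for the two end pieces and $b=0$ for the others. For $\GG$ itself, the same holds with $b=2$. In each case, the number of histories of length $m$ is
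\[
\prod_{j=1}^{m-1} \bigl((d-2)j+b\bigr) = (d-2)^{m-1} (m-1)!\, g_b(m),
\qquad \text{where } g_b(m) = \prod_{j=1}^{m-1} \left(1 + \frac{b\alpha}{j}\right).
\]

Put $s_0 = n$ and $s_{\ell+1} = 0$. The event in the lemma says that the $i$th piece contains exactly $n_i = s_i - s_{i+1} \ge 1$ infected vertices, for each $i$. Fix a history of length $n_i$ in each piece, and merge these histories for $i = \ell-1, \dots, 0$ in turn. Among the $s_i$ infected descendants of $v_i$, the vertex $v_i$ must come first, and the descendants of $v_{i+1}$ may take any $s_{i+1}$ of the other $s_i - 1$ positions. The number of ways to merge is therefore
\[
\prod_{i=0}^{\ell-1} \binom{s_i-1}{s_{i+1}}
= \frac{(n-1)!}{s_1 \cdots s_\ell \, \prod_{i=0}^{\ell} (n_i-1)!}.
\]
Multiply by the numbers of histories of the pieces, and divide by the number of histories of $\GG$. The factorials cancel, the powers of $d-2$ leave $\alpha^\ell$, and $g_0 = 1$. Thus
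\begin{equation}
\label{EqnExact}
\prob\{S_{v_1} = s_1, \dots, S_{v_\ell} = s_\ell\}
= \frac{g_1(n-s_1)\, g_1(s_\ell)}{g_2(n)} \prod_{i=1}^{\ell} \frac{\alpha}{s_i}.
\end{equation}

Since $\alpha \le 1$, we have $1 + \alpha/j \ge (1+1/j)^\alpha$, and so $g_1(n-s_1) \le (1-s_1/n)^\alpha g_1(n)$. Also $g_1(s_\ell) \le g_1(n)$, and
\[
\frac{g_1(n)^2}{g_2(n)}
= \prod_{j=1}^{n-1} \left(1 + \frac{\alpha^2}{j(j+2\alpha)}\right)
\le \prod_{j=1}^{n-1} \left(1 + \frac{1}{j(j+2)}\right)
= \frac{2n}{n+1} < 2.
\]
Inserting these three bounds into~\eqref{EqnExact} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{LemMoment}}
\label{AppMoment}

This is the usual rising factorial computation for an urn. For $t \ge j$, let $y_t$ be the number of descendants of $u_j$ among $u_1, \dots, u_t$, and let $W_t = (y_t+\alpha)(y_t+\alpha+1)$. Given $u_1, \dots, u_t$, the vertex $u_{t+1}$ is a descendant of $u_j$ with probability $\frac{(d-2)y_t+1}{(d-2)t+1} = \frac{y_t+\alpha}{t+\alpha}$, in which case $W_{t+1} - W_t = 2(y_t+\alpha+1)$. Otherwise $W_{t+1} = W_t$. Hence
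\[
\expect W_{t+1} = \left(1 + \frac{2}{t+\alpha}\right) \expect W_t \le \left(\frac{t+1}{t}\right)^2 \expect W_t.
\]
Since $W_j = (1+\alpha)(2+\alpha) \le 6$, we conclude that $\expect Y_j^2 \le \expect W_n \le 6n^2/j^2$. \qed

\section{Proofs of Corollaries}

There are $d(d-1)^{L-1}$ vertices of $\GG$ at distance $L \ge 1$ from the source. Since $d\alpha \le 3$ and $(d-1)\alpha \le 2$, inequality~\eqref{EqnPhi} gives
\begin{equation}
\label{EqnSphere}
\sum_{v:\, \ell(v) = L} \prob\{\phi(v) \le \phi(1)\}
\le \sum_{v:\, \ell(v) = L} \expect \sqrt{\frac{\phi(1)}{\phi(v)}}
\le \frac{3(2\pi)^L}{L!}.
\end{equation}

\subsection{Proof of Corollary~\ref{CorBall}}
\label{AppBall}

Suppose a rumor center $c$ has $\ell(c) > L$. By the remark after~\eqref{EqnRatio}, we have $S_c \ge n/2$, and hence $S_u \ge n/2$ for every $u$ on the path from $1$ to $c$. By~\eqref{EqnRatio}, the vertex $v$ of this path with $\ell(v) = L$ satisfies $\phi(v) \le \phi(1)$. So $\prob\{1 \notin B_L\}$ is at most the left side of~\eqref{EqnSphere}, which gives the first bound. That sum is also at most $d^L$ times the right side of~\eqref{EqnPhiKL} with $\ell = L$, which is exactly the second bound. The last assertion holds because $3(2\pi)^L/L! = \exp(-(1+o(1)) L \log L)$, while the stated condition gives $L \log L \ge (2-o(1))\log(7/\epsilon)$ as $\epsilon \to 0$. \qed

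\subsection{Proof of Corollary~\ref{CorOptimal}}
\label{AppOptimal}

We follow the plan of Addario-Berry et al.~\cite{addario}: control a depth and the ratio $\phi(1)/\min_v \phi(v)$, and then count deterministically. Here~\eqref{EqnSphere} replaces their urn analysis, and a product bound replaces their estimate for integer partitions.

Let $M = \sum_{v \in T_n} 2^{\ell(v)} \sqrt{\phi(1)/\phi(v)}$. By~\eqref{EqnSphere}, we have $\expect M \le 3e^{4\pi}$, so $M \le x := 3e^{4\pi}/\epsilon$ with probability at least $1-\epsilon$. Assume this event occurs. Let $A = \{v : \phi(v) \le \phi(1)\}$, and let $c \in A$ be a rumor center. Then $\phi(1) \le x^2\phi(c)$, and every $v \in A$ has $\ell(v) \le \log_2 x$. Hence every $v \in A$ lies within distance $2\log_2 x$ of $c$ and satisfies $\phi(c)/\phi(v) \ge x^{-2}$.

Root $T_n$ at $c$, and number the children of each vertex in decreasing order of subtree size. A vertex $v$ at distance $k$ from $c$ is then a word $(j_1, \dots, j_k)$ in $\{1, \dots, d\}$. The subtree sizes along its path satisfy $t_1 \le n/2$ and $t_i \le t_{i-1}/j_i$ for $i \ge 2$. By~\eqref{EqnRatio},
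\[
\frac{\phi(c)}{\phi(v)} \le \prod_{i=1}^{k} \frac{2t_i}{n} \le \prod_{i=2}^{k} j_i^{-(k+1-i)}.
\]
For any $\theta > 0$ and $k \ge 0$, summing over the vertices at distance $k$ from $c$ gives
\[
\sum_{v} \left(\frac{\phi(c)}{\phi(v)}\right)^{\theta}
\le d \prod_{r \ge 1} \bigl(1 + d\, 2^{-r\theta}\bigr)
\le d \exp\left(\frac{d}{2^\theta - 1}\right)
\le d\, e^{2d/\theta}.
\]
Therefore $|A| \le (1 + 2\log_2 x)\, d\, e^{2d/\theta} x^{2\theta}$. Taking $\theta = \sqrt{d/\log x}$ yields
\[
|A| \le d\,(1 + 2\log_2 x) \exp\bigl(4\sqrt{d \log x}\bigr) \le \exp\bigl(C\sqrt{\log(1/\epsilon)}\bigr)
\]
for a suitable $C = C(d)$. Since $1 \in H_{\phi,K}$ whenever $K \ge |A|$, the corollary follows. \qed

\end{document}
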